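\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\g}{\bm g}
\newcommand{\bk}{\bm k}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Detecting the important ANOVA terms of a polynomial from scattered data in time almost linear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the detection of important terms in the analysis of variance (ANOVA) decomposition from scattered data. Let $f$ be a polynomial in $d$ variables, of degree at most $n$ in each, with $\mathrm L_4$ norm at most one and any number of nonzero terms. The nodes are independent with uniform or Chebyshev distribution, and the values may carry independent centered noise with bounded fourth moment. For fixed $n$ and $s$, we find all terms of order at most $s$ and variance at least $\eps$ from $M=\mathcal O(\eps^{-2n}\log d)$ nodes in $\mathcal O(M(d+\eps^{-4n}))$ operations. The order $s$ enters only the constants. If sparse parities with noise are hard to learn, this number of nodes is optimal for fast methods: for small $\eps\ge d^{-1/(5n)}$ and large $s$, no method with a given polynomial running time improves it by more than a constant factor, even for exact data.
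\end{abstract}

\maketitle

\section{Introduction}

A high-dimensional function becomes interpretable once we know which groups of variables act together. The ANOVA decomposition $f=\sum_{\bu}f_{\bu}$ makes this precise: a group $\bu\subseteq\{1,\dots,d\}$ is important if the term $f_{\bu}$ has a large variance. The important groups form the active set. We want to find it from scattered data, i.e., from values of $f$ at random nodes that we cannot choose.

Potts and Schmischke \cite{PS} proposed to fit all terms up to a given order $s$ in a polynomial basis and to threshold the resulting sensitivity indices. The first step involves on the order of $d^s$ terms. Both the number of nodes in their analysis and the cost of an iteration grow at least like $d^s$, however small the active set is. This raises the question of whether the important terms can be found without looking at all terms.

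For other bases there is a well-known obstacle. The value of $\prod_{j\in\bu}x_j$ on $\{-1,1\}^d$ is independent of every proper subset of the variables in $\bu$. The same holds for the trigonometric polynomial $\cos(\pi\sum_{j\in\bu}x_j)$ with uniform nodes in $[-1,1]^d$. With noise, the first example is the sparse parity problem, for which the best known algorithms take time $d^{\Omega(|\bu|)}$, see \cite{FGKP,Va}.

In this paper we show that algebraic polynomials on the cube behave differently. Let $f$ have degree at most $n$ in each variable and $\|f\|_4\le1$. Let the nodes be independent with uniform or Chebyshev density, and take the decomposition with respect to this density. We find all terms of order at most $s$ and variance at least $\eps$ with
\[
M=\mathcal O(\eps^{-2n}\log d)\ \text{ nodes and }\ \mathcal O\big(M(d+\eps^{-4n})\big)\ \text{ operations},
\]
see Theorem~\ref{thm:main}. The constants depend on $n$ and $s$, but no exponent depends on $s$. We assume neither sparsity nor a hierarchy between the terms, and we allow independent centered noise with bounded fourth moment. For $\eps\ge d^{-1/(4n)}$ the cost is proportional to the size of the data.

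With $d^s$ operations per node, $\mathcal O(\eps^{-1}\log d)$ nodes would suffice. Our second result shows that the larger number above is the price of speed. For small $\eps\ge d^{-1/(5n)}$, a method that works with $c\,\eps^{-2n}\log d$ exact values, where $c=c(n,s)$ is small, solves the sparse parity problem of size $s-2n$ with an overhead that is a fixed polynomial in $d$, see Theorem~\ref{thm:lower}. The reduction is unconditional. If that problem is hard, the order $\eps^{-2n}\log d$ is therefore sharp for large $s$.

The closest earlier result is due to Andoni, Panigrahy, Valiant and Zhang \cite{APVZ}. They learn a polynomial of bounded degree with $K$ monomials from random samples, in time polynomial in $d$ and $K$. The idea of exploiting $f^2$ comes from their work, where it is used that the lexicographically largest term cannot cancel in the square. In our setting $K$ may be of order $d^s$, so their bound gives no gain over enumeration, and the largest term in that ordering may be negligible. We replace it by an inequality that bounds every interaction of $f$ by a product of ANOVA terms of $f^2$. It is a quantitative relative of Reznick's description of the Newton polytope of a sum of squares \cite{Re}. A generalized H\"older inequality then shows that few groups have a large bound.

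Squared responses also serve for screening in quadratic regression models \cite{FKLL}, and a kernel method for interaction discovery with cost linear in $d$ is given in \cite{AB}. If the nodes may be chosen, large coefficients and interactions are found by the methods in \cite{GL,KM,PV,TV}. Our search has the tree structure of \cite{GL,KM}. From random nodes, large coefficients can be found on the discrete cube when the product measure is randomly perturbed \cite{KST}. Testing a polynomial for sparsity is studied in \cite{BDNSW}. To our knowledge, none of these works covers dense polynomials at random nodes from a fixed density with an exponent independent of the order.

The paper is organized as follows. Section~\ref{sec:pre} fixes the notation and collects known inequalities. In Section~\ref{sec:square} we relate the ANOVA decompositions of $f$ and $f^2$. The detection method is presented in Section~\ref{sec:method}, and the optimality of the number of nodes is discussed in Section~\ref{sec:lower}.

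\section{Prerequisites and Notation}\label{sec:pre}

Let $\tilde\omega(x)=1/2$ or $\tilde\omega(x)=\pi^{-1}(1-x^2)^{-1/2}$ on $[-1,1]$, and let $\omega$ be the product density on $[-1,1]^d$. The norms $\|\cdot\|_p$ refer to these densities. We write $\varphi_k$ for the orthonormal Legendre or Chebyshev polynomials, $\varphi_{\bk}$ for their tensor products, and $c_{\bk}(f)$ for the coefficients of $f$. For $\bu\subseteq\D=\{1,\dots,d\}$ the ANOVA term is
\[
f_{\bu}=\sum_{\supp\bk=\bu}c_{\bk}(f)\,\varphi_{\bk},
\]
see \cite{PS}. These terms are orthogonal. Integrating $f$ over the variables outside $\bw$ gives $\sum_{\bv\subseteq\bw}f_{\bv}$. For $\bu\ne\emptyset$ the variance of $f_{\bu}$ is $\|f_{\bu}\|_2^2$, and its quotient by the variance of $f$ is the global sensitivity index. We also use the \textbf{superset importance} of Liu and Owen \cite{LO},
\[
\Upsilon_{\bw}(f)=\sum_{\bu\supseteq\bw}\|f_{\bu}\|_2^2 .
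\]

Let $\Pi_n^d$, $n\ge1$, be the space of real polynomials of degree at most $n$ in each variable. This corresponds to the bandwidth $N=n+1$ in \cite{PS}. A function has \textbf{order} at most $s$ if $f_{\bu}=0$ for $|\bu|>s$.

For both weights we have $\sum_{k\le m}\varphi_k^2\le(m+1)^2$ on $[-1,1]$. A polynomial of degree $m$ that is bounded by one on $[-1,1]$ is bounded by $(2L)^m$ on $[-L,L]$, $L\ge1$. Hence
\begin{equation}\label{eq:growth}
\Big(\sum_{k=0}^m\varphi_k(z)^2\Big)^{1/2}\le(m+1)(2L)^m,\qquad |z|\le L .
\end{equation}
Markov's inequality states that every polynomial $q$ of degree at most $n$ satisfies
\begin{equation}\label{eq:markov}
\max_{[-L,L]}|q'|\le\frac{n^2}{L}\max_{[-L,L]}|q|,
\end{equation}
see \cite{BE} for both polynomial inequalities. The following standard hypercontractive estimate shows that for functions of low order, normalization in $\mathrm L_4$ costs only a constant.

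\begin{lemma}\label{lem:hyper}
If $f\in\Pi_n^d$ has order at most $s$, then $\|f\|_4^2\le(4n+4)^s\|f\|_2^2$.
\end{lemma}
\begin{proof}
Let $a\in\R$, and let $h\in\Pi_n^1$ have mean zero. From $4|ah^3|\le2a^2h^2+2h^4$ and $\|h\|_\infty\le(n+1)\|h\|_2$ we get
\[
\|a+h\|_4^4\le a^4+8a^2\|h\|_2^2+3\|h\|_4^4\le\big(a^2+(4n+4)\|h\|_2^2\big)^2 .
\]
Induction over the variables with Minkowski's inequality yields $\|f\|_4^2\le\sum_{\bu}(4n+4)^{|\bu|}\|f_{\bu}\|_2^2$.
\end{proof}

A \textbf{fractional cover} of a set $\bw$ with $r\ge1$ elements is a family $\beta_{\bv}\ge0$, $\emptyset\ne\bv\subseteq\bw$, such that $\sum_{\bv\ni j}\beta_{\bv}\ge1$ for all $j\in\bw$. The fractional covers form a polyhedron. We identify $\bw$ with $\{1,\dots,r\}$ in increasing order and denote the finite set of vertices by $\mathcal B_r$. A vertex has at most $r$ nonzero entries, each at most one, so that $\sum_{\bv}\beta_{\bv}\le r$. For numbers $b_{\bv}\in[0,1]$ we define, with $0^0=1$,
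\[
\Gamma_b(\bw)=\max_{\beta\in\mathcal B_r}\ \prod_{\emptyset\ne\bv\subseteq\bw}b_{\bv}^{\beta_{\bv}} .
\]
This is also the maximum over all fractional covers, since taking logarithms gives a linear program. If all $b_{\bv}$ are positive, linear programming duality provides numbers $\lambda_j\ge1$ with
\begin{equation}\label{eq:dual}
b_{\bv}\prod_{j\in\bv}\lambda_j\le1\quad(\emptyset\ne\bv\subseteq\bw),\qquad \prod_{j\in\bw}\lambda_j=\frac1{\Gamma_b(\bw)} .
\end{equation}
Finally, we need the generalized H\"older inequality of Finner \cite{Fi} and Friedgut \cite{Fr}. For a fractional cover $\beta$ of $\{1,\dots,r\}$ and functions $h_{\bv}\colon\D^{\bv}\to[0,\infty)$ it reads
\begin{equation}\label{eq:finner}
\sum_{\bm i\in\D^r}\ \prod_{\bv}h_{\bv}(\bm i_{\bv})^{\beta_{\bv}}\le\prod_{\bv}\Big(\sum_{\bm j\in\D^{\bv}}h_{\bv}(\bm j)\Big)^{\beta_{\bv}} .
\end{equation}

\section{Analysis of Variance Decomposition of the Squared Function}\label{sec:square}

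Throughout this section let $f\in\Pi_n^d$ with $\|f\|_4\le1$. We set
\[
a_{\bv}=\|(f^2)_{\bv}\|_2,\qquad\text{so that}\qquad\sum_{\bv\subseteq\D}a_{\bv}^2=\|f\|_4^4\le1 .
\]
The superset importance $\Upsilon_{\bw}(f)$ involves all variables. In contrast, $a_{\bv}$ is determined by the joint distribution of $\x_{\bv}$ and $f(\x)$, and it is cheap to estimate. The following theorem bounds the first quantity by the second.

\begin{theorem}\label{thm:ineq}
Let $\emptyset\ne\bw\subseteq\D$, and let $b_{\bv}\in(0,1]$ satisfy $b_{\bv}\ge a_{\bv}$ for $\emptyset\ne\bv\subseteq\bw$. Then
\[
\Upsilon_{\bw}(f)\le A^{|\bw|}\,\Gamma_b(\bw)^{1/n},\qquad A=n^4\big(1+(2n+1)4^n\big).
\]
By continuity, the inequality also holds for $b=a$.
\end{theorem}
\begin{proof}
Let $r=|\bw|$, and let $H$ be the weighted $\mathrm L_2$ space in the variables outside $\bw$. We regard $f$ as the $H$-valued polynomial $p(\z)=f(\z,\cdot)$, $\z\in\R^{\bw}$. Then
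\begin{equation}\label{eq:sos}
\|p(\z)\|_H^2=\sum_{\bv\subseteq\bw}(f^2)_{\bv}(\z_{\bv}) .
\end{equation}
Both sides are polynomials, so \eqref{eq:sos} holds on all of $\R^{\bw}$ and not only on the cube.

Take $\lambda_j$ from \eqref{eq:dual}, put $L_j=\lambda_j^{1/(2n)}\ge1$, and consider the box $Q=\prod_{j\in\bw}[-L_j,L_j]$. The term $(f^2)_{\bv}$ has degree at most $2n$ in each variable. By the Cauchy--Schwarz inequality and \eqref{eq:growth}, we have on $Q$
\[
|(f^2)_{\bv}|\le a_{\bv}\prod_{j\in\bv}(2n+1)4^n\lambda_j\le\big((2n+1)4^n\big)^{|\bv|} .
\]
This includes $\bv=\emptyset$, because $a_\emptyset\le1$. Summing in \eqref{eq:sos} gives $\|p\|_H^2\le(1+(2n+1)4^n)^r$ on $Q$.

Let $\partial_{\bw}=\prod_{j\in\bw}\partial_j$. We apply \eqref{eq:markov} once in each variable to $\langle p,h\rangle_H$ with $\|h\|_H=1$, and obtain
\[
\max_Q\|\partial_{\bw}p\|_H^2\le A^r\prod_{j\in\bw}L_j^{-2}=A^r\,\Gamma_b(\bw)^{1/n} .
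\]
Now consider the mixed difference
\[
\tilde p(\z)=\sum_{\bv\subseteq\bw}(-1)^{|\bw\setminus\bv|}p(\z_{\bv},\bm 0).
\]
It is the oriented integral of $\partial_{\bw}p$ over the box with corners $\bm 0$ and $\z$. Thus $\|\tilde p(\z)\|_H^2\le A^r\Gamma_b(\bw)^{1/n}$ for $\z\in[-1,1]^{\bw}$. As a function of all $d$ variables, $\tilde p$ differs from $f$ by summands that each omit a variable from $\bw$. The two functions therefore have the same ANOVA terms for all $\bu\supseteq\bw$, and $\Upsilon_{\bw}(f)\le\|\tilde p\|_2^2$.
\end{proof}

\begin{remark}
The single number $a_{\bw}$ does not control $\Upsilon_{\bw}(f)$. Take a multiple of
\[
f=(x_1^2-x_2^2)\,\varphi_1(x_3)+\sqrt2\,x_1x_2\,\varphi_1(x_4).
\]
Integrating $f^2$ over $x_3$ and $x_4$ gives $x_1^4+x_2^4$. Hence $a_{\{1,2\}}=0$, although $x_1$ and $x_2$ interact. The interaction is detected by the cover consisting of $\{1\}$ and $\{2\}$.
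\end{remark}

An upper bound is useful for a search only if it is rarely large. We now show this with a constant that does not depend on $d$. The argument parallels the size bounds for database joins in \cite{AGM}.

\begin{lemma}\label{lem:count}
For every $r\ge1$ we have $\sum_{|\bw|=r}\Gamma_a(\bw)^2\le|\mathcal B_r|$.
\end{lemma}
\begin{proof}
Fix $\beta\in\mathcal B_r$. If $\bm j$ is a strictly increasing tuple, let $h_{\bv}(\bm j)$ be $a^2$ evaluated at the set of its entries. Otherwise let $h_{\bv}(\bm j)=0$. Each sum on the right-hand side of \eqref{eq:finner} is at most one. Keeping only the increasing tuples on the left gives
\[
\sum_{|\bw|=r}\ \prod_{\emptyset\ne\bv\subseteq\bw}a_{\bv}^{2\beta_{\bv}}\le1 .
\]
It remains to bound the maximum over $\mathcal B_r$ by the sum.
\end{proof}

The numbers $a_{\bv}$ will only be known up to an additive error. Such an error could be amplified by the fractional powers, but this does not happen.

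\begin{lemma}\label{lem:stable}
Let $0<\tau<1$ and $|\bw|=r$. Suppose that $b_{\bv}\in[0,1]$ and $b_{\bv}\le a_{\bv}+2\tau$ for $\emptyset\ne\bv\subseteq\bw$. If $\Gamma_b(\bw)\ge2\cdot3^r\tau$, then $\Gamma_a(\bw)\ge\tau$.
\end{lemma}
\begin{proof}
Let $\beta\in\mathcal B_r$ attain $\Gamma_b(\bw)$, and let $\alpha$ be the total weight of the sets with $a_{\bv}\le\tau$. Since $b_{\bv}\le3\max\{a_{\bv},\tau\}$ and $\sum\beta_{\bv}\le r$, we have
\[
2\tau\le\tau^\alpha\prod_{a_{\bv}>\tau}a_{\bv}^{\beta_{\bv}} .
\]
The product is at most one, so $\alpha<1$. Put $\beta'_{\bv}=\beta_{\bv}/(1-\alpha)$ if $a_{\bv}>\tau$, and $\beta'_{\bv}=0$ otherwise. Every element of $\bw$ has lost weight at most $\alpha$ before the rescaling, so $\beta'$ is a fractional cover. It satisfies $\prod a_{\bv}^{\beta'_{\bv}}\ge\tau$.
\end{proof}

\section{Detection Method}\label{sec:method}

We are given $M$ independent samples $(\x_i,y_i)$ of
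\begin{equation}\label{eq:data}
y=f(\x)+e(\x)+\xi,\qquad f\in\Pi_n^d,\quad\|f\|_4\le1 .
\end{equation}
The node $\x$ has density $\omega$. The noise $\xi$ is independent of $\x$, with $\E\xi=0$ and $\E\xi^4\le1$. The function $e$ is an arbitrary small model error. We count arithmetic operations, square roots and comparisons of real numbers.

\subsection{Estimates and Search}

For a threshold $0<\eps\le1/2$ and a maximal order $s$ we set
\begin{equation}\label{eq:par}
\vartheta=(\eps A^{-s})^n,\qquad\tau=\frac{\vartheta}{2\cdot3^s} .
\end{equation}
Note that $\tau\le\eps/10$.

All expectations are estimated by the median of means. Let $Z$ be a random variable with $\E Z^2\le B$, and split $M\ge C\log(1/p)$ samples into $\lceil8\log(1/p)\rceil$ groups. With probability at least $1-p$, the median of the group means is within $C\sqrt{B\log(1/p)/M}$ of $\E Z$, where $C$ is absolute, see \cite{LM}. We use this for two families of coefficients.
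\begin{itemize}
\item For $\bv\ne\emptyset$ we estimate $\E[y^2\varphi_{\bk}(\x)]$ for all $\bk$ with $\supp\bk=\bv$ and $\|\bk\|_\infty\le2n$. Let $\hat a_{\bv}$ be the Euclidean norm of these estimates, and put $b_{\bv}=\min\{1,\hat a_{\bv}+\tau\}$.
\item We estimate $\E[y\varphi_{\bk}(\x)]$ for all $\bk$ with $\supp\bk=\bu$ and $\|\bk\|_\infty\le n$. Let $\hat f_{\bu}$ be the polynomial with these coefficients.
\end{itemize}
Algorithm~\ref{alg} computes an estimate only when it is needed.

\begin{algorithm}[ht]
\textbf{Input:} samples $(\x_i,y_i)$, degree $n$, order $s$, threshold $\eps$.
\begin{enumerate}
\item Set $\W_1=\{\{j\}\colon b_{\{j\}}\ge\vartheta\}$.
\item For $r=2,\dots,s$, form the sets $\bw=\bw'\cup\{j\}$ with $\bw'\in\W_{r-1}$, $\{j\}\in\W_1$ and $j>\max\bw'$. Let $\W_r$ consist of those with $\Gamma_b(\bw)\ge\vartheta$.
\item Stop with failure as soon as some $\W_r$ has more than $|\mathcal B_r|\tau^{-2}$ elements.
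\item Set $U=\{\bu\in\W_1\cup\dots\cup\W_s\colon\|\hat f_{\bu}\|_2\ge0.85\sqrt\eps\}$.
\end{enumerate}
\textbf{Output:} active set $U$ and approximation $\hat f=\hat f_\emptyset+\sum_{\bu\in U}\hat f_{\bu}$.
\caption{Active set detection from the squared values}\label{alg}
\end{algorithm}

\subsection{Number of Nodes and Complexity}

\begin{theorem}\label{thm:main}
For all $n,s\ge1$ there is a constant $C=C(n,s)$ with the following property. Let $d\ge2$ and $\eps,\eta\in(0,1/2]$. Let the data satisfy \eqref{eq:data} with $\|e\|_4\le\tau/6$, where $\tau$ is the constant multiple of $\eps^n$ from \eqref{eq:par}, and let
\[
M\ge C\eps^{-2n}\log(d/\eta).
\]
Then Algorithm~\ref{alg} takes at most $CM(d+\eps^{-4n})$ operations. With probability at least $1-\eta$ its output satisfies
\[
\{\bu\colon1\le|\bu|\le s,\ \|f_{\bu}\|_2^2\ge\eps\}\ \subseteq\ U\ \subseteq\ \{\bu\colon\|f_{\bu}\|_2^2\ge\eps/2\},
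\]
and $\|\hat f_{\bu}-f_{\bu}\|_2\le\tau$ for all $\bu\in U\cup\{\emptyset\}$.
\end{theorem}
\begin{proof}
We begin with the estimates. Since the noise is independent and centered, $\E[y^2\varphi_{\bk}(\x)]=c_{\bk}((f+e)^2)$ for $\bk\ne\bm0$, and $\E[y\varphi_{\bk}(\x)]=c_{\bk}(f+e)$. Moreover,
\[
\|(f+e)^2-f^2\|_2\le3\|e\|_4\le\tau/2,\qquad\|e\|_2\le\tau/2 .
\]
We have $\E y^4\le3^4$, and $|\varphi_{\bk}|\le(2n+1)^s$ for the indices in question. Hence all variables whose means we estimate have second moments bounded in terms of $n$ and $s$. There are at most $2(2nd+1)^s$ of them. For $C$ large enough, with probability at least $1-\eta$, all estimates are within $\tau/(2(2n)^{s/2})$ of the corresponding means. On this event,
\[
|\hat a_{\bv}-a_{\bv}|\le\tau\quad(1\le|\bv|\le s),\qquad\|\hat f_{\bu}-f_{\bu}\|_2\le\tau\quad(|\bu|\le s).
\]
In particular $b_{\bv}\in(0,1]$ and $a_{\bv}\le b_{\bv}\le a_{\bv}+2\tau$. The event covers all sets at once, so it does not matter that the algorithm selects them adaptively.

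Every $\bw\in\W_r$ satisfies $\Gamma_b(\bw)\ge\vartheta\ge2\cdot3^r\tau$. Lemma~\ref{lem:stable} gives $\Gamma_a(\bw)\ge\tau$, and Lemma~\ref{lem:count} gives $|\W_r|\le|\mathcal B_r|\tau^{-2}$. Thus the algorithm does not fail.

Let $1\le|\bu|\le s$ and $\|f_{\bu}\|_2^2\ge\eps$. Every nonempty $\bw\subseteq\bu$ has $\Upsilon_{\bw}(f)\ge\eps$, so $\Gamma_b(\bw)\ge\vartheta$ by Theorem~\ref{thm:ineq}. Therefore all elements of $\bu$ are found in step~1. By induction, all initial segments of $\bu$, including $\bu$ itself, are found in step~2. As $\tau\le\sqrt\eps/10$, step~4 keeps $\bu$, and it keeps no set with $\|f_{\bu}\|_2^2<\eps/2$.

Step~1 tests $d$ sets. By step~3, the remaining steps test $\mathcal O(\tau^{-4})$ sets. A test needs a bounded number of estimates, and each costs $\mathcal O(M)$ operations. The comparison of $\Gamma_b(\bw)$ with $\vartheta$ has bounded cost, since $\mathcal B_r$ is a fixed finite set of rational vectors.
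\end{proof}

The theorem does not restrict the order of $f$ itself. If $f$ has order at most $s$, mean zero and variance one, Lemma~\ref{lem:hyper} allows us to apply it to $(4n+4)^{-s/2}f$. We then obtain all terms with a global sensitivity index of at least $\eps$, with the same bounds up to constants.

We also obtain an approximation that is almost as good as the best one with a given number of terms. Let $E_K(f)$ be the smallest $\mathrm L_2$ error that is achieved by $f_\emptyset$ plus at most $K$ ANOVA terms of $f$ of order at most $s$.

\begin{corollary}
Let $K\ge1$, $0<\alpha\le1$ and $\eps=\alpha/(K+1)$. Under the assumptions of Theorem~\ref{thm:main} we have, with probability at least $1-\eta$,
\[
\|f-\hat f\|_2^2\le E_K(f)^2+\alpha .
\]
For fixed $n$, $s$ and $\eta$ this takes $\mathcal O((K/\alpha)^{2n}\log d)$ nodes and $\mathcal O(d+(K/\alpha)^{4n})$ operations per node.
\end{corollary}
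\begin{proof}
Each of the $K$ best terms that is missing from $U$ has variance less than $\eps$. Since $|U|\le2/\eps$, the squared estimation errors add up to at most $(2/\eps+1)\tau^2\le\eps$. Orthogonality gives the claim.
\end{proof}

\begin{remark}
The weight enters the proofs of Theorems~\ref{thm:ineq} and~\ref{thm:main} only through \eqref{eq:growth} with $m\le2n$. Up to the constants, both theorems therefore hold for the product of any probability measure on $[-1,1]$ with at least $2n+1$ points in its support. For $n=1$, three levels per variable suffice. Two levels do not, because the square of a parity is constant.
\end{remark}

\begin{remark}\label{rem:slow}
Applying step~4 to all sets of order at most $s$ requires only the accuracy $\sqrt\eps/10$. This solves the detection problem with $\mathcal O(\eps^{-1}\log d)$ nodes and $\mathcal O(d^s)$ operations per node.
\end{remark}

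\section{Optimality of the Number of Nodes}\label{sec:lower}

By Remark~\ref{rem:slow}, a lower bound of order $\eps^{-2n}\log d$ can only hold for fast methods. We derive it from the following problem.

In the \textbf{sparse parity problem} $\mathrm{SP}(d_0,r)$ there is an unknown set $\bu\subseteq\{1,\dots,d_0\}$ with $|\bu|=r$. We may draw independent pairs $(\bm\varsigma,\ell)$, where $\bm\varsigma$ is uniform in $\{-1,1\}^{d_0}$ and $\ell$ is $\prod_{j\in\bu}\varsigma_j$ with its sign flipped independently with probability $1/4$. The task is to find $\bu$ with probability at least $0.9$. Besides the operations from Section~\ref{sec:method}, algorithms may draw uniform, Chebyshev and Gaussian random numbers at unit cost.

We hide an important term behind many small ones, which act like Gaussian variables. Hiding a signal by matching moments is a familiar device, see \cite{DKS}. So are the use of a dense linear form as noise \cite{VG} and the transformation of noisy bits into samples from prescribed laws \cite{BBH}. The difficulty here is to match up to order $2n$ with polynomials of degree only $n$. In this section, $C$ denotes constants that depend only on $n$ and $r$.

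\subsection{A Gaussian Model}

Let $\g=(g_0,\dots,g_{n-1})$ be a standard Gaussian vector. We denote by $\gamma_1$ and $\gamma_2$ the centered Gaussian densities with variances $1$ and $2$. We look for a random variable $F(t,\g)$ that almost has the density $\gamma_1(y)(1+ty)$. The point is that this expression is affine in $t$.

\begin{lemma}\label{lem:match}
There is a polynomial $F(t,\g)$ of degree at most $n$ in $t$ and total degree at most $2n$ in $\g$ with the following properties. It is affine in $(g_1,\dots,g_{n-1})$, and $F(0,\g)=g_0$. For every smooth $h$ whose derivatives grow at most polynomially,
\begin{equation}\label{eq:match}
\E h(F(t,\g))=\E h(g_0)+t\,\E[g_0h(g_0)]+\mathcal O(t^{2n}),\qquad t\to0 .
\end{equation}
In particular, $\E F(t,\g)=t$.
\end{lemma}
\begin{proof}
With univariate polynomials $P_1,\dots,P_{2n-1}$ to be determined, we set $F=g_0+Z$, where
\[
Z=\sum_{k=1}^nt^kP_k(g_0)+\sum_{j=1}^{n-1}t^jg_j+\sum_{j=1}^{n-1}t^ng_jP_{n+j}(g_0).
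\]
Let $(\mathcal AP)(y)=yP(y)-P'(y)$. This operator raises the degree by one, and Gaussian integration by parts gives $\E[h'(g_0)P(g_0)]=\E[h(g_0)(\mathcal AP)(g_0)]$. For $k\ge1$, the $k$-th Taylor coefficient of $\E h(F)$ is therefore $\E[h(g_0)Q_k(g_0)]$ with
\[
Q_k=\sum_{p=1}^k\frac1{p!}\,\mathcal A^p\,\E\big([t^k]Z^p\mid g_0\big).
\]
Here $[t^k]$ extracts the coefficient of $t^k$. We need $Q_1(y)=y$ and $Q_k=0$ for $2\le k<2n$.

For $k\le n$ the summand $p=1$ is $\mathcal AP_k$. The other summands contain only $P_1,\dots,P_{k-1}$.

For $n<k<2n$ the summand $p=1$ vanishes. A product of terms of $Z$ with total order $k$ in $t$ contains at most one factor of order $n$. If this factor is $t^ng_jP_{n+j}$, the average over $g_j$ vanishes unless the product also contains $t^jg_j$. So $P_{n+j}$ does not occur in $Q_k$ for $k<n+j$. For $k=n+j$ it occurs only through $p=2$, where it contributes $\mathcal A^2P_k$.

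We conclude that
\[
Q_k=\mathcal AP_k+S_k\quad(k\le n),\qquad Q_k=\mathcal A^2P_k+S_k\quad(n<k<2n),
\]
where $S_k$ depends only on $P_1,\dots,P_{k-1}$. Since $S_k$ comes from summands with $p\ge2$, it lies in the range of $\mathcal A^2$. We may thus take $P_1=1$ and solve $Q_k=0$ successively for $P_k$.

It remains to bound the degrees. We claim that $\deg P_k\le k-1$ for $k\le n$, and $\deg P_k\le k-2$ for $k>n$. Assume this for smaller indices. A factor $t^iP_i$ or $t^jg_j$ has degree in $g_0$ at most its order in $t$ minus one. The pair of factors $t^ng_jP_{n+j}$ and $t^jg_j$ has degree at most its order minus two. A product of $p$ factors that contributes to $S_k$ hence has degree at most $k-p$. This gives $\deg S_k\le k$ and proves the claim.

The last assertion follows from \eqref{eq:match} with $h(y)=y$, because $\E F$ is a polynomial in $t$ of degree at most $n<2n$.
\end{proof}

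For $n=1$ we obtain $F=g_0+t$. For $n=2$ the construction yields
\[
F=g_0+t(1+g_1)-t^2g_0(1-g_1/3).
\]

Next we turn \eqref{eq:match} into a bound for the Kullback--Leibler divergence. Let $q_t$ be the density of $F(t,\g)+\xi$, where $\xi$ is an independent standard Gaussian variable. For $0<\delta<1$ and $|t|\le\delta$ we define the probability density
\[
p_t(y)=\gamma_2(y)\big(1+t\psi(y)\big),\qquad\psi(y)=\frac y2\,\mathbf 1_{\{|y|\le1/(2\delta)\}} .
\]

\begin{lemma}\label{lem:kl}
For sufficiently small $\delta$ and all $|t|\le\delta$ we have $\KL(q_t\,\|\,p_t)\le C\delta^{4n}$.
\end{lemma}
\begin{proof}
Put $L=\delta^{-1/(2n+1)}$, so that $L\le1/(2\delta)$ for small $\delta$. Let $|y|\le L$. We have $q_t(y)=\E\gamma_1(y-F(t,\g))$ and $\E[g_0\gamma_1(y-g_0)]=\gamma_2(y)y/2$. By Lemma~\ref{lem:match}, the Taylor polynomial of degree $2n-1$ of $t\mapsto q_t(y)$ is $p_t(y)$. Estimating the remainder gives
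\[
|q_t(y)-p_t(y)|\le C\delta^{2n}\sup_{|t'|\le\delta}\E\big[(1+|y|+|\g|)^C\,\gamma_1(y-F(t',\g))\big].
\]
We split the expectation at $|\g|=2L$. If $|\g|\le2L$, then $|F-g_0|\,|y-g_0|\le C\delta L^{2n+1}=C$, and hence $\gamma_1(y-F)\le C\gamma_1(y-g_0)$. This part is at most $C(1+|y|)^C\gamma_2(y)$. The part $|\g|>2L$ is at most $C(1+|y|)^C\mathrm e^{-L^2}$, which obeys the same bound. Since $p_t\ge\gamma_2/2$, we get
\[
\int_{|y|\le L}\frac{(q_t-p_t)^2}{p_t}\,\mathrm dy\le C\delta^{4n} .
\]
The divergence is the integral of $q_t\log(q_t/p_t)-q_t+p_t$. For $|y|\le L$ we bound this expression by $(q_t-p_t)^2/p_t$. For $|y|>L$ we use $q_t\le1$ and bound it by $(C+y^2)q_t+p_t$. Every moment of $q_t$ and $p_t$ is bounded uniformly in $t$ and $\delta$. The integral over $|y|>L$ is therefore smaller than a constant times any fixed power of $1/L$, and in particular at most $C\delta^{4n}$.
\end{proof}

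\subsection{Realization by Polynomials}

Let $d_0=\lfloor d/2\rfloor$ and $\bu\subseteq\{1,\dots,d_0\}$ with $|\bu|=r$. We write $\x^{\bu}=\prod_{j\in\bu}x_j$ and $\kappa=\int x^2\tilde\omega(x)\,\mathrm dx$. Let $\mathbb P_{\bu}$ be the law of $M$ independent samples of
\[
\Big(\x,\ \tfrac12\big(F(\delta\x^{\bu},\g)+\xi\big)\Big),
\]
where $\x$ has density $\omega$ and is independent of $\g$ and $\xi$. We show that such data look like exact values of a polynomial.

\begin{lemma}\label{lem:poly}
For $0<\delta<1$ and sufficiently large $d$ there is a random polynomial $f\in\Pi_n^d$ of order at most $r+2n$ with the following properties.
\begin{enumerate}
\item[(i)] We have $f_{\bu}=\delta\x^{\bu}/2$.
\item[(ii)] The probability of $\|f\|_4>1$ is at most $C(\delta^4+1/d)$.
\item[(iii)] The law of $M$ exact samples $(\x_i,f(\x_i))$, averaged over $f$, has total variation distance at most $CM/\sqrt d$ from $\mathbb P_{\bu}$.
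\end{enumerate}
\end{lemma}
\begin{proof}
Choose disjoint blocks $B_0,\dots,B_n\subseteq\{d_0+1,\dots,d\}$ of size $m=\lfloor d/(2n+2)\rfloor$. With independent standard Gaussian coefficients $\zeta_i$, put
\[
z_i=\frac{\zeta_ix_i}{\sqrt{m\kappa}},\qquad G_j=\sum_{i\in B_j}z_i .
\]
Let $e_k$ be the $k$-th elementary symmetric polynomial in the $z_i$, $i\in B_0$. We expand $F$ with respect to $g_0$ in the monic Hermite polynomials $\He_k$. Then we replace $\He_k(g_0)$ by $k!\,e_k$, each $g_j$ with $j\ge1$ by $G_j$, and $t$ by $\delta\x^{\bu}$. We call the result $\tilde F$ and set
\[
f=\tfrac12(\tilde F+G_n).
\]
This polynomial has degree at most $n$ in the variables from $\bu$ and at most one in all others. Its order is at most $r+2n$.

The functions $e_k$, $k\ge1$, and $G_j$ have mean zero for every choice of the $\zeta_i$, and different blocks are independent. Integrating $2f$ over the blocks thus has the same effect as taking the expectation of $F$ over $\g$. The result is $\delta\x^{\bu}$, which proves (i).

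For the other two claims we take norms with respect to both $\x$ and the $\zeta_i$. Let $\pi_j=\sum_{i\in B_0}z_i^j$. In every fixed $\mathrm L_p$ norm, $\pi_1=G_0$ is bounded, while $\pi_2-1$ and $\pi_j$, $j\ge3$, are $\mathcal O(m^{-1/2})$. Comparing
\[
\sum_ke_k\lambda^k=\exp\Big(\pi_1\lambda-\frac{\pi_2\lambda^2}2+\frac{\pi_3\lambda^3}3-\dots\Big),\qquad\sum_k\He_k(\pi_1)\frac{\lambda^k}{k!}=\exp\Big(\pi_1\lambda-\frac{\lambda^2}2\Big),
\]
we see that $k!\,e_k$ is a fixed polynomial in $\pi_1,\dots,\pi_k$ that reduces to $\He_k(\pi_1)$ for $\pi_2=1$ and $\pi_3=\dots=\pi_k=0$. By H\"older's inequality, the $e_k$ have bounded moments and
\begin{equation}\label{eq:wick}
\E\big|\tilde F-F(\delta\x^{\bu},G_0,\dots,G_{n-1})\big|^2\le C/m .
\end{equation}

In particular $\E\|\tilde F-G_0\|_4^4\le C\delta^4$. Both weights have fourth moment at most $3\kappa^2$, so
\[
\|G_0+G_n\|_4^4\le3\Big(\frac1m\sum_{i\in B_0\cup B_n}\zeta_i^2\Big)^2 .
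\]
The bracket is at most $2.1$ with probability $1-\mathcal O(1/m)$. Since $3^{1/4}\sqrt{2.1}<1.91$, Markov's inequality gives (ii).

For (iii) we condition on the nodes. The vectors $(G_j(\x_i))_{i\le M}$, $j=0,\dots,n$, are then independent and centered Gaussian. Their covariance matrices $\Sigma_j$ are the Gram matrices of the nodes restricted to $B_j$, divided by $m\kappa$. Each entry of $\Sigma_j-I$ has mean zero and variance at most $C/m$. By Pinsker's inequality, the total variation distance between the Gaussian laws with covariances $\Sigma_j$ and $I$ is at most $C\|\Sigma_j-I\|_{\mathrm F}$. On average over the nodes, this is at most $CM/\sqrt m$.

We now change the data in three steps. First we replace the values $G_n(\x_i)$ by independent standard Gaussian variables $\xi_i$, which costs $CM/\sqrt m$. Second, we replace $\tilde F$ by $F(\delta\x^{\bu},G_0,\dots,G_{n-1})$. Given the nodes and the coefficients, this only shifts the mean of a standard Gaussian vector. By \eqref{eq:wick} and Pinsker's inequality it costs $C\sqrt{M/m}$. Third, we replace the values $G_j(\x_i)$, $j<n$, by independent standard Gaussian variables, which costs $CM/\sqrt m$. The resulting law is $\mathbb P_{\bu}$.
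\end{proof}

\subsection{Reduction from Sparse Parities}

We say that a method \textbf{detects at level $\eps$} if the following holds for every $f\in\Pi_n^d$ of order at most $s$ with $\|f\|_4\le1$. From exact values at $M$ independent nodes with density $\omega$, it returns with probability at least $2/3$ a list that contains all nonempty $\bu$ with $\|f_{\bu}\|_2^2\ge\eps$. This is less than what Theorem~\ref{thm:main} provides.

\begin{theorem}\label{thm:lower}
Let $n,r\ge1$ and $s=r+2n$. There is $c=c(n,s)>0$ with the following property. Let $d\ge1/c$ and $d^{-1/(5n)}\le\eps\le c$. If a method detects at level $\eps$ with
\[
M\le c\,\eps^{-2n}\log d
\]
nodes and at most $T$ operations, then $\mathrm{SP}(\lfloor d/2\rfloor,r)$ can be solved with $\mathcal O(d(T+Md)\log d)$ operations.
\end{theorem}
\begin{proof}
Put $\delta=2\kappa^{-r/2}\sqrt\eps$, so that the term in Lemma~\ref{lem:poly}\,(i) has variance $\eps$. We have $M\le d^{2/5}\log d$. Let $\mathcal E$ be the event that the method, stopped after $T$ operations, returns a list containing $\bu$. For small $c$, Lemma~\ref{lem:poly} gives
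\[
\mathbb P_{\bu}(\mathcal E)\ge\frac23-C(\delta^4+1/d)-\frac{CM}{\sqrt d}\ge\frac12 .
\]

We transform a parity sample $(\bm\varsigma,\ell)$ as follows. Independently, we draw
\begin{itemize}
\item $x_j$ with density $(1+\varsigma_jx)\tilde\omega(x)$ for $j\le d_0$,
\item $x_j$ with density $\tilde\omega$ for $j>d_0$,
\item $Y$ with density $\gamma_2(y)(1+2\delta\ell\psi(y))$,
\end{itemize}
and we output $(\x,Y/2)$. Each of these densities is a symmetric density times $1+o$, where $o$ is an odd function with $|o|\le1$. To sample it, we draw $X$ from the symmetric density and flip its sign with probability $(1-o(X))/2$. The transformation thus takes $\mathcal O(d)$ operations and does not use $\bu$.

The node $\x$ has density $\omega$. Given $\x$, the $\varsigma_j$ are independent with means $x_j$, so that $\E[\ell\mid\x]=\x^{\bu}/2$. Hence $Y$ has the conditional density $p_t$ with $t=\delta\x^{\bu}$. Let $\mathbb Q_{\bu}$ be the law of $M$ transformed samples. By Lemma~\ref{lem:kl},
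\[
\KL(\mathbb P_{\bu}\,\|\,\mathbb Q_{\bu})\le CM\delta^{4n}\le Cc\log d\le\tfrac12\log d
\]
for small $c$. The data processing inequality gives
\[
\KL(\mathbb P_{\bu}\,\|\,\mathbb Q_{\bu})\ge\mathbb P_{\bu}(\mathcal E)\log\frac1{\mathbb Q_{\bu}(\mathcal E)}-\log2 ,
\]
and therefore $\mathbb Q_{\bu}(\mathcal E)\ge1/(4d)$.

We run the method $12d$ times on fresh transformed samples. With probability at least $1-\mathrm e^{-3}>0.95$, one of the at most $12dT$ returned sets is $\bu$. The parity of $\bu$ has correlation $1/2$ with $\ell$, and every other parity has correlation zero. By Hoeffding's inequality and a union bound over the at most $d^r$ sets of size $r$, the empirical correlations on $\mathcal O(\log d)$ further samples single out $\bu$ with probability at least $0.95$. Adding up the operations proves the claim.
\end{proof}

The hardness of sparse parities is a standard but unproved hypothesis in learning theory, cf.\ \cite{FGKP,Va}. We need only the following weak form, in the model of computation described above.

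\medskip\noindent
\textbf{(H)} For every exponent $a$ there is an $r$ such that $\mathrm{SP}(d_0,r)$ cannot be solved with $\mathcal O(d_0^a)$ operations as $d_0\to\infty$.

\begin{corollary}
Assume (H), and let $n\ge1$ and $a\ge2$. There are $s$ and $c,C>0$ such that the following holds for every efficiently computable threshold $\eps=\eps(d)$ with $d^{-1/(5n)}\le\eps\le c$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} detects at level $\eps$ with $M=\lceil C\eps^{-2n}\log d\rceil$ nodes and $\mathcal O(Md)$ operations.
\item[(ii)] No method detects at level $\eps$ for all large $d$ with at most $c\,\eps^{-2n}\log d$ nodes and $\mathcal O(d^a)$ operations.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $r$ from (H) for the exponent $a+2$, and put $s=r+2n$. Part (i) follows from Theorem~\ref{thm:main}, since $\eps^{-4n}\le d$. By Theorem~\ref{thm:lower} with $d=2d_0$, a method as in (ii) would solve $\mathrm{SP}(d_0,r)$ with $\mathcal O(d_0^{a+1}\log d_0)$ operations.
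\end{proof}

\section{Summary}

We considered polynomials of degree at most $n$ in each variable with bounded $\mathrm L_4$ norm, sampled at independent uniform or Chebyshev nodes. Every interaction of such a polynomial is bounded by a product of ANOVA terms of its square, and only few of these products are large. This led to a method that finds all terms of order at most $s$ and variance at least $\eps$ from $\mathcal O(\eps^{-2n}\log d)$ noisy values. Its cost is almost linear in $d$, and the order affects only the constants.

Under the hypothesis that sparse parities are hard, we showed that this number of nodes is optimal for fast methods when $s$ is large and $\eps$ is small but at least $d^{-1/(5n)}$. In this range the power of $1/\eps$ is determined by the degree alone.

Our constants grow rapidly with $n$ and $s$, and we have not tested the method numerically. The analysis uses independent coordinates and a model error of order $\eps^n$, so it does not cover general smooth functions. For small orders such as $s=2$ or $s=3$, the optimal number of nodes remains open.

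\end{document}
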